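# Information Directed Sampling Is Within a Tight log log K Factor of Optimal on Every Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the three Information Directed Sampling (IDS) policies that Liu, Buccapatnam and Shroff introduced for stochastic bandits with graph feedback, run without modification in the Beta-Bernoulli model. On a fixed instance, the smallest achievable regret is asymptotically $c^*\log T$, where $c^*$ is the value of a covering linear program on the graph. The IDS policies never solve this program, and their known guarantees are of order $\sqrt T$. We determine how close they come to it. Suppose that the $K$ means are distinct and bounded away from 0 and 1. If the gaps to the best mean are bounded below, each policy has asymptotic regret $O(\log\log K)\,c^*\log T$ on every directed graph. For arbitrarily small gaps, the factor is $O(\log K)$. We then construct undirected graphs with constant gaps on which all three policies lose a factor $\Omega(\log\log K)$. Thus the factor is tight, and IDS is not asymptotically optimal. Thompson sampling, in comparison, can lose a factor $\Omega(K)$. Finally, under Erdős–Rényi feedback, the three policies attain the optimal constant exactly.

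## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly selects one of $K$ actions with unknown reward distributions. Its regret is the reward lost by not always selecting the best one. Under graph feedback, a selection also reveals the outcomes of neighboring actions (Mannor and Shamir 2011; Caron et al. 2012).

The graph changes which actions are worth exploring. For example, a promotion offered to a well-connected user of a social network may earn little, yet be the cheapest way to learn about many other users. Buccapatnam, Eryilmaz and Shroff (2014) quantified this effect. They bounded the regret from below by $c^*\log T$, where $c^*$ is the cost of a cheapest fractional cover of the graph, and they designed policies that explore by solving a covering program.

Liu, Buccapatnam and Shroff (2018) proposed three Bayesian policies, IDS-N, IDSN-LP and IDS-LP, which only trade off the regret and the information of the current round. In their experiments, these policies beat both Thompson sampling (TS-N) and the covering-based policies. Their theorems gave IDS no advantage over TS-N, and the bound for IDS-LP did not involve the graph. They asked for guarantees that reflect how IDS uses the network, and for a better analysis of IDS-LP.

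Their questions were phrased for Bayesian regret. We answer them for the regret on a fixed instance, which is the criterion that defines $c^*$. Our contributions are the following.

- On every graph, all three policies are within a factor $O(\log\min\{K,\gamma^{-1}\log K\})$ of $c^*\log T$, where $\gamma$ is the smallest gap (Theorem 1). For constant gaps this is $O(\log\log K)$. To our knowledge, no logarithmic bound was known for these policies under graph feedback.
- The factor $\log\log K$ is necessary for each of them (Theorem 2). The corresponding factor for TS-N is $\Omega(K)$ (Proposition 4).
- Under time-varying Erdős–Rényi feedback, all three policies are asymptotically optimal (Theorem 3).

## 2 Related Work

IDS is due to Russo and Van Roy (2018) and builds on their analysis of Thompson sampling (2016). For graph feedback, Liu, Zheng and Shroff (2018) replaced the clique cover number in the bounds for TS-N, IDS-N and IDSN-LP by the independence number of an undirected graph. Hao, Lattimore and Qin (2022) added contexts. These bounds are polynomial in $T$.

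Policies that estimate and solve the lower-bound program can match it, exactly or up to a constant (Wu, György and Szepesvári 2015; Combes, Magureanu and Proutiere 2017; Atsidakou et al. 2022). Our question is how much of this performance comes from posterior information alone. Lattimore and Szepesvári (2017) showed that Thompson sampling can miss the optimal constant in linear bandits, and Proposition 4 is a graph version of that phenomenon. Degenne, Garcelon and Perchet (2018) studied how free observations reduce logarithmic regret.

The closest work is by Kirschner, Lattimore, Vernade and Szepesvári (2021). They designed an information gain that makes a frequentist IDS asymptotically optimal in linear bandits. The view of IDS as a primal-dual method for the lower-bound program is theirs, and we use it. Their gain is built from exponential weights with a vanishing learning rate. Bayes' rule has learning rate one, so the usual small-step analysis of exponential weights (e.g., Garg and Könemann 2007) does not apply. Theorem 2 shows that the conclusion changes as well.

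## 3 Problem Formulation

### 3.1 Stochastic Bandit Model

Action $i\in\mathcal K=\{1,\dots,K\}$, $K\ge2$, has independent Bernoulli$(\mu_i)$ outcomes. **The means are assumed distinct throughout.** For the analysis we label them $1>\mu_1>\dots>\mu_K>0$. With $d(\cdot,\cdot)$ the Bernoulli Kullback–Leibler divergence, put

$$\gamma_i=\mu_1-\mu_i,\qquad \gamma=\gamma_2,\qquad k_i=d(\mu_i,\mu_1),\qquad \bar k_i=d(\mu_1,\mu_i).$$

Let $A_t$ be the action in round $t$. The regret is $R(T)=\sum_{t\le T}\gamma_{A_t}$. A round with $A_t\ne1$ is an *exploration round*, and $M(T)$ counts these rounds up to time $T$. The symbols $\mathbb P$ and $\mathbb E$ refer to the fixed instance $\mu$.

### 3.2 Graph Feedback Model

Let $G_t(a,i)$ be the known probability that playing $a$ in round $t$ reveals the outcome of $i$, with $G_t(a,a)=1$.

**Deterministic graph.** Here $G_t=G$ is the adjacency matrix of a fixed directed graph, and $\mathcal N(a)=\{i:G(a,i)=1\}$.

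**Erdős–Rényi random graph.** After the decision, each other action is revealed independently with a prescribed probability $r_t$. In this model we set $\mathcal N(a)=\{a\}$.

In both models, let $U=\mathcal K\setminus\mathcal N(1)$. Let $n_t(i)$ be the number of observations of $i$ before round $t$.

**Definition 1** (Covering constant). For a deterministic graph, $c^*=c^*(G,\mu)$ is the value of

$$\min_{x\ge0}\ \sum_{a\ne1}\gamma_ax_a\qquad\text{s.t.}\qquad k_i\sum_{a:\,i\in\mathcal N(a)}x_a\ge1\quad\text{for all }i\in U.$$

### 3.3 Randomized Policies

The decision maker models the means as independent uniform variables $\theta_i$, with $A^*=\arg\max_i\theta_i$. Write $P_t$ and $E_t$ for the posterior before round $t$. Define

$$m_t(j)=E_t\theta_j,\qquad m_t(j|i)=E_t[\theta_j\mid A^*=i],\qquad \alpha_t(i)=P_t(A^*=i),$$

$$\Delta_t(a)=E_t\max_i\theta_i-m_t(a),\qquad h_t(j)=\sum_i\alpha_t(i)\,d\big(m_t(j|i),m_t(j)\big).$$

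Thus $h_t(j)$ is the mutual information between $A^*$ and one outcome of $j$. Let $\ell_t$ be an action with the largest posterior mean, and put

$$\epsilon_t=1-\alpha_t(\ell_t),\qquad \bar h_t(a)=\sum_{i\in\mathcal N(a)}h_t(i).$$

A policy draws $A_t$ from a distribution $\pi_t$ determined by the history.

## 4 Algorithms

We study the policies of Liu, Buccapatnam and Shroff (2018). Ties may be broken in any way.

- **TS-N** uses $\pi_t=\alpha_t$.
- **IDS-N** minimizes $(\pi^\top\Delta_t)^2/(\pi^\top G_th_t)$ over distributions $\pi$.
- **IDSN-LP** minimizes $\pi^\top\Delta_t$ subject to $\pi^\top G_th_t\ge\alpha_t^\top G_th_t$.
- **IDS-LP** minimizes $\pi^\top\Delta_t$ subject to $\pi^\top G_th_t\ge\alpha_t^\top h_t$.

We call the last three the *IDS policies*. Our analysis of them uses only the following properties.

**Proposition 1.** *All four policies satisfy*

*(a) $(\pi_t^\top\Delta_t)^2\le\frac K2\,\pi_t^\top G_th_t$, and*

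*(b) $\pi_t^\top\Delta_t\le2\epsilon_t$.*

*For each IDS policy, in addition,*

*(c) there is $\lambda_t\ge0$ such that every action in the support of $\pi_t$ minimizes $\Delta_t(a)-\lambda_t\bar h_t(a)$.*

All proofs are in the Appendix.

## 5 Regret Analysis

We start from the known lower bound. A policy is *consistent* if $\mathbb ER(T)=o(T^p)$ for all $p>0$ on every instance with distinct means.

**Lemma 1** (Lai and Robbins 1985; Buccapatnam, Eryilmaz and Shroff 2014). *In either feedback model, a consistent policy has $\liminf_T\mathbb E[n_{T+1}(i)]/\log T\ge1/k_i$ for every $i\ne1$. On a deterministic graph, it follows that $\liminf_T\mathbb ER(T)/\log T\ge c^*$.*

The next two results hold in both models. The first shows that the IDS policies have logarithmic regret, and it converts almost sure bounds into bounds in expectation.

**Proposition 2.** *For each IDS policy and each instance, there is a constant $C$ with $\sup_T\mathbb E\,(M(T)-C\log T)^+<\infty$.*

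The second describes how the IDS policies explore. For $i,a\ne1$, define the *weights* and *scores*

$$w_t(i)=P_t(\theta_i>\mu_1),\qquad Q_t(a)=\frac1{\gamma_a}\sum_{i\in\mathcal N(a)\cap U}\bar k_i\,w_t(i).$$

Put $W_t=\sum_{i\in U}w_t(i)$ and $\rho_t=\max_{a\ne1}Q_t(a)$.

**Proposition 3.** *For each IDS policy, almost surely, the following hold as $t\to\infty$ along the exploration rounds.*

*(a) $W_t\ge t^{-1-o(1)}$.*

*(b) $Q_t(A_t)\ge(1-o(1))\rho_t$.*

*(c) Observing $i\ne1$ multiplies its weight by $(1+o(1))\frac{\mu_1}{\mu_i}$ if the outcome is 1, and by $(1+o(1))\frac{1-\mu_1}{1-\mu_i}$ if it is 0. Both multipliers are determined before the observation.*

So each IDS policy eventually behaves like a greedy covering algorithm, selecting the most weight per unit of regret. Unlike in greedy set cover, the multiplier in (c) has mean one in the limit. Covering an action does not reduce its weight in expectation.

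### 5.1 Deterministic Graph

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. For every directed graph and all distinct means in $[\delta,1-\delta]$, each of IDS-N, IDSN-LP and IDS-LP satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le C_\delta\,\log\Big(\min\Big\{K,\frac{\log(3K)}{\gamma}\Big\}\Big)\;c^*(G,\mu).$$

*The same bound holds almost surely for $R(T)$.*

The proof divides the regret of a round among the observed actions according to their weights, and sorts these shares into geometric scales. A potential argument shows that each scale costs $O(c^*\log T)$, which gives the factor $\log K$. The improvement comes from a counting argument. The weights are driven by independent random walks, and a choice among $K$ actions carries only $\log K$ nats. With so little control, an average exploration round observes only $O(\gamma^{-2}\log K)$ weights comparable to the largest. Hence only a few scales matter.

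Let $D^*(G)$ be the fractional domination number: the minimum of $\sum_ax_a$ over $x\ge0$ with $\sum_{a:i\in\mathcal N(a)}x_a\ge1$ for all $i$. Pinsker's inequality gives $c^*\le D^*(G)/(2\gamma^2)$, and hence the following bound in terms of the network.

**Corollary 1.** *If also $\gamma\ge\delta$, then each IDS policy has $\limsup_T\mathbb ER(T)/\log T\le C_\delta\,D^*(G)\log\log(3K)$.*

The dependence on $K$ in Theorem 1 cannot be improved.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $K$, there are an undirected graph and distinct means in $[1/5,4/5]$, with $\gamma\ge1/5$ and $c^*>0$, on which each IDS policy satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge c_0\,\log\log K\;c^*(G,\mu).$$

In the construction, one hub observes all the uncertain actions, and slightly cheaper actions observe subsets of them. Repeatedly observing the heaviest subset concentrates the weight on that subset. It then continues to look more attractive than the hub, although the hub is far more efficient.

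Ignoring the graph is much more costly.

**Proposition 4.** *On the undirected star with $K\ge3$ vertices, there are distinct means in $[1/5,4/5]$, with $\gamma\ge1/5$ and $c^*>0$, for which TS-N has $\liminf_T\mathbb ER(T)/\log T\ge\frac{K-2}{2}c^*$.*

### 5.2 Erdős–Rényi Random Graph

**Theorem 3.** *Suppose that $\sum_{t\le T}r_t/\log T\to\kappa\in[0,\infty]$. For all distinct means in $(0,1)$, each IDS policy satisfies*

$$\lim_{T\to\infty}\frac{\mathbb ER(T)}{\log T}=\sum_{i\ne1}\gamma_i\Big(\frac1{k_i}-\kappa\Big)^+.$$

*No consistent policy has a smaller lower limit.*

For $r_t=0$, the right side is the Lai–Robbins constant. The loss in Theorem 2 is therefore caused by the choice among overlapping neighborhoods.

## 6 Conclusion

For distinct means bounded away from 0 and 1 and constant gaps, the worst-case ratio between the asymptotic regret of the IDS policies and the optimum is $\Theta(\log\log K)$. For TS-N it is $\Omega(K)$. This gives a precise sense in which one-step information seeking exploits the network, and it applies equally to IDS-LP.

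Several questions remain. For very small gaps, our bounds leave the ratio between $\log\log K$ and $\log K$. We have not treated tied means. Our results are also asymptotic and not uniform in $\mu$, so averaging them over the prior would require a finite-time version.

## Appendix A: Proof

We begin with three facts and two lemmas, and then prove the results in order. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the instance but not on time, while $C_\delta$ depends only on $\delta$. We drop the subscript $t$ when the round is fixed.

We realize the observations of each action as an i.i.d. sequence. Let $S_i(n)$ be the number of ones among the first $n$ observations of $i$. The $S_i$ are independent random walks. After $s$ ones in $n$ observations, $\theta_i$ has law Beta$(s+1,n-s+1)$. Its density is at most $n+1$, and

$$P_t(\theta_i>x)=\sum_{l=0}^{s}\binom{n+1}{l}x^l(1-x)^{n+1-l}.\tag{1}$$

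**Fact 1** (Russo and Van Roy 2016; Lemma 2 of Liu, Buccapatnam and Shroff 2018). $(\alpha^\top\Delta)^2\le\frac K2\alpha^\top h$.

**Fact 2** (Marchal and Arbel 2017). For all real $x$, $E_te^{x(\theta_i-m(i))}\le\exp\big(x^2/(8(n(i)+3))\big)$. In particular, each tail of $\theta_i-m(i)$ beyond $x>0$ has probability at most $e^{-2(n(i)+3)x^2}$.

**Fact 3.** Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2e^{-x}$, both $\sum\bar X_t\le2\sum X_t+2x$ and $\sum X_t\le2\sum\bar X_t+x$ hold.

Fact 3 is Markov's inequality for the supermartingales $\exp\sum(\bar X_t/2-X_t)$ and $\exp\sum(X_t-2\bar X_t)$.

**Lemma 2.** *Fix a round and let $b=\min_j\min\{m(j),1-m(j)\}$. For $i\ne j$, let $n_{ij}=\min\{n(i),n(j)\}$ and $p_{ij}=P_t(\theta_i>\theta_j)$. Then*

*(a) $h(j)\le\dfrac{\epsilon\log(eK/\epsilon)}{b\,(n(j)+3)}$;*

*(b) $p_{ij}\ge b^{\,n_{ij}+1}$ and $\Delta(j)\ge b\,p_{ij}/(n_{ij}+2)$;*

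*(c) $\Delta(a)\ge1/(8(n_{a\ell}+1))$ for $a\ne\ell$.*

*Proof.* (a) Jensen's inequality gives $e^{x(m(j|i)-m(j))}\le E_te^{x(\theta_j-m(j))}/\alpha(i)$. Using Fact 2 and optimizing over $x$,

$$(m(j|i)-m(j))^2\le\frac{\log(1/\alpha(i))}{2(n(j)+3)}.$$

Also $d(x,m(j))\le(x-m(j))^2/(m(j)(1-m(j)))\le2(x-m(j))^2/b$. Finally, the entropy of $\alpha$ is at most $\epsilon\log(eK/\epsilon)$.

(b) By (1), the function $P_t(\theta_i>x)/(1-x)^{n(i)+1}$ is nondecreasing and at least 1. Therefore

$$P_t(\theta_i>x)\ge(1-x)^{n(i)+1},\qquad E_t(\theta_i-x)^+\ge\frac{(1-x)\,P_t(\theta_i>x)}{n(i)+2}.$$

Average over $x=\theta_j$. In the first inequality use Jensen's inequality. In the second, use that two decreasing functions of $\theta_j$ are positively correlated, and that $\Delta(j)\ge E_t(\theta_i-\theta_j)^+$. This proves both claims with $n(i)$ in place of $n_{ij}$. Replacing $\theta$ by $1-\theta$ and exchanging $i$ and $j$ proves them with $n(j)$.

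(c) The variable $X=\theta_\ell-\theta_a$ has nonnegative mean and density at most $n_{a\ell}+1$. So $\Delta(a)\ge E_tX^+\ge\frac12E_t|X|\ge1/(8(n_{a\ell}+1))$. ∎

Let $4\eta$ be the smallest distance between two of the numbers $0,\mu_K,\dots,\mu_1,1$. Call action $i$ *accurate* in a round if $|m(i)-\mu_i|\le\eta$. Hoeffding's inequality and a union bound give

$$\mathbb P(\text{an action with at least }n\text{ observations is ever inaccurate})\le Ce^{-cn}.\tag{2}$$

The next lemma uses Proposition 1, whose proof in A.1 depends only on Fact 1.

**Lemma 3.** *For each of the four policies, there is $p\in(1,2]$ such that for all large $T$:*

*(a) $(\mathbb E\,M(T)^p)^{1/p}\le C\log^8T$;*

*(b) $\min_in_T(i)\ge c\log T/\log\log T$ with probability at least $1-CT^{-2}$.*

*Proof.* Put $L=\log T$ and $n_0=\lceil C_1L\rceil$, with $C_1$ large. By (2), outside an event of probability $T^{-2}$, every action with at least $n_0$ observations is accurate. We work on this good event, where $b\ge c/L$ in every round.

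*Step 1: the total uncertainty is small.* Consider a round with $\epsilon\ge1/T$. Some $i\ne\ell$ has $p_{i\ell}\ge\epsilon/K$. If $n_{i\ell}\ge n_0$, then $m(\ell)-m(i)\ge2\eta$, and Fact 2 gives $p_{i\ell}\le2e^{-2n_0\eta^2}<1/(KT)$, a contradiction. So $n_{i\ell}<n_0$, and Lemma 2(b) yields

$$\pi^\top\Delta\ge\Delta(\ell)\ge c\,\epsilon/L^2.$$

Let $o_t(j)=(G_t^\top\pi_t)(j)$ be the probability of observing $j$. Proposition 1(a) and Lemma 2(a) now show that every round satisfies

$$\epsilon_t\le\frac1T+CL^6\sum_j\frac{o_t(j)}{n_t(j)+3}.$$

The sum is the conditional mean of $\sum_j\mathbf 1\{j\text{ is observed in round }t\}/(n_t(j)+3)$. These variables are bounded by $K$, and their total over $t\le T$ is at most $CL$. By Fact 3, with probability $1-O(T^{-2})$,

$$\sum_{t\le T}\epsilon_t\le CL^7.\tag{3}$$

*Step 2: proof of (b).* By (3), some round $t\le T$ has $\epsilon_t\le CL^7/T$. In that round, $\epsilon_t\ge p_{i\ell}\ge(c/L)^{n_{i\ell}+1}$ for all $i\ne\ell$. Taking logarithms proves (b).

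*Step 3: counting exploration rounds.* For $a\ne\ell$ we have $\Delta(a)\ge c/L$. This follows from Lemma 2(c) if $n_{a\ell}<n_0$, and from accuracy otherwise. Hence $1-\pi(\ell)\le CL\epsilon$ by Proposition 1(b). By (3) and Fact 3, with probability $1-O(T^{-2})$, at most $CL^8$ rounds have $A_t\ne\ell_t$. At most $Kn_0$ rounds have $A_t=\ell_t$ and $n_t(\ell_t)<n_0$.

Every remaining exploration round has $\ell_t\ne1$ and $n_t(\ell_t)\ge n_0$. Let $x_0=(\mu_1+\mu_2)/2$. In such a round, $P_t(\theta_{\ell_t}<x_0)\ge1/2$. Let $q_n$ be the posterior probability of $\theta_1>x_0$ after $n$ observations of action 1, and let $q=\inf_nq_n$. Then $\epsilon_t\ge q/2$ in each remaining round. By (3), with probability $1-O(T^{-2})$,

$$M(T)\le CL^8/q.$$

Since $M(T)\le T$, it suffices to show that $\mathbb Eq^{-p}<\infty$ for some $p\in(1,2]$.

*Step 4: the inverse moment.* The use of such inverse moments goes back to analyses of Thompson sampling (e.g., Agrawal and Goyal 2013). Let $F_n$ be the Binomial$(n,x_0)$ distribution function. By (1), $q_n\ge(1-x_0)F_n(S_1(n))$.

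Fix $y<1/2$. If $F_n(s)\le y$, then $s\le nx_0$, because the binomial median is at most $\lceil nx_0\rceil$. Also $(1-x_0)^n\le y$, so $n\ge c\log(1/y)$. For $s\le nx_0$, the likelihood ratio of $\mu_1$ to $x_0$ is at most $e^{-nd(x_0,\mu_1)}$. Therefore

$$\mathbb P\big(\exists n:F_n(S_1(n))\le y\big)\le\sum_{n\ge c\log(1/y)}y\,e^{-nd(x_0,\mu_1)}\le Cy^{1+c'}$$

for some $c'>0$. This gives the required moment. ∎

Lemma 3 shows that all four policies are consistent. By Markov's inequality, it also gives

$$\sum_T\mathbb P(M(T)\ge xT)<\infty\quad\text{for all }x>0.\tag{4}$$

Thus, almost surely, $M(T)=o(T)$, and $n_t(i)\to\infty$ and $m_t(i)\to\mu_i$ for every $i$.

### A.1 Proof of Proposition 1

We have $Gh\ge h$. Also $\alpha^\top\Delta\le2\epsilon$, because $\Delta(\ell)\le\epsilon$ and $\Delta\le1$. Together with Fact 1, these prove (a) and (b) for TS-N.

The distribution $\alpha$ is feasible for both linear programs. So their solutions satisfy $\pi^\top\Delta\le\alpha^\top\Delta$ and $\pi^\top Gh\ge\alpha^\top h$, which give (a) and (b). By linear programming duality, $\pi$ is supported on minimizers of $\Delta-\lambda Gh$ for some $\lambda\ge0$.

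For IDS-N, comparison with $\alpha$ gives (a). Since $\Delta>0$, it follows that $\pi^\top Gh>0$. The first-order condition says that $\pi$ is supported on minimizers of $\Delta-\lambda Gh$, with $\lambda=\pi^\top\Delta/(2\pi^\top Gh)$. Hence

$$\tfrac12\pi^\top\Delta=\pi^\top(\Delta-\lambda Gh)\le\Delta(\ell)\le\epsilon,$$

which is (b).

On a deterministic graph, $Gh=\bar h$, so (c) holds. In the random model, $(G_th)(a)=(1-r_t)\bar h(a)+r_t\sum_jh(j)$. The last term does not depend on $a$, so (c) holds with multiplier $\lambda(1-r_t)$. ∎

### A.2 Proof of Lemma 1

We recall the standard argument, to check that it needs only instances with distinct means. Raise $\mu_i$ to $\mu'\in(\mu_1,1)$. The divergence between the two laws of the history is $\mathbb E[n_{T+1}(i)]\,d(\mu_i,\mu')$.

Consider the event that action 1 is played in at most half of the rounds. By consistency, it has probability at most $T^{-1+o(1)}$ under the first law, and so does its complement under the second. The Bretagnolle–Huber inequality shows that the divergence is at least $(1-o(1))\log T$. Now let $\mu'\downarrow\mu_1$.

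On a deterministic graph, the expected numbers of plays, divided by $(1-o(1))\log T$, are therefore feasible in Definition 1. ∎

### A.3 Proof of Proposition 2

Call a round accurate if all actions are accurate in it. By (2) and Lemma 3(b), the probability that some round $t\ge2^j$ is inaccurate is at most $Ce^{-cj/\log j}$. Apply Hölder's inequality and Lemma 3(a) on each interval $[2^j,2^{j+1})$. The expected number of inaccurate exploration rounds is then at most $C+C\sum_{j\ge2}j^8e^{-cj/\log j}<\infty$.

In an accurate round, $\ell=1$, $b\ge\eta$, and $\Delta(a)-\Delta(1)\ge2\eta$ for $a\ne1$. Proposition 1(b) gives

$$1-\pi_t(1)\le\epsilon_t/\eta.\tag{5}$$

So accurate rounds with $\epsilon_t<1/T$ contribute at most $1/\eta$ to $\mathbb EM(T)$.

It remains to consider an accurate round with $\epsilon\ge1/T$ in which $a\ne1$ is played. Proposition 1(c) gives $\lambda\bar h(a)\ge2\eta$, and $\lambda\bar h(a')\le\lambda\bar h(a)+1$ for all $a'$. Hence $\bar h(a)\ge c\max_jh(j)$.

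Choose $i\ne1$ with $\alpha(i)\ge\epsilon/K$. Since $m(i|i)\ge m(1|i)$, either $m(i|i)-m(i)\ge\eta$ or $m(1)-m(1|i)\ge\eta$. Pinsker's inequality gives $\max_jh(j)\ge2\eta^2\epsilon/K$.

Thus some $j\in\mathcal N(a)$ has $h(j)\ge c\epsilon$. By Lemma 2(a), $n(j)\le C\log T$. Since $j$ is observed in this round, there are at most $K(C\log T+1)$ such rounds. ∎

We will use the following consequence. If $0\le X_T\le C'M(T)$ for a constant $C'$, and $x$ is a constant, then

$$\limsup_T\frac{X_T}{\log T}\le x\ \text{ a.s.}\quad\Longrightarrow\quad\limsup_T\frac{\mathbb EX_T}{\log T}\le x.\tag{6}$$

To see this, apply the reverse Fatou lemma to $\min\{X_T/\log T,\,CC'\}$ and bound the remainder by Proposition 2.

### A.4 Proof of Proposition 3

All estimates below hold almost surely, with possibly random constants.

*Comparing events.* Let $I_t=[\mu_1-t^{-1/3},\mu_1+t^{-1/3}]$. Action 1 is played $t-o(t)$ times, so the law of the iterated logarithm and Fact 2 give $P_t(\theta_1\notin I_t)=O(t^{-3})$.

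Let $i\ne1$. If $n_t(i)\ge\log^2t$, Fact 2 gives $P_t(\theta_i\ge\min I_t)=O(t^{-3})$. This case eventually includes every $i\in\mathcal N(1)\setminus\{1\}$. Otherwise, each term of (1) varies by a factor $1+o(1)$ over $x\in I_t$, so $P_t(\theta_i\in I_t)=o(w_t(i))$. Moreover, all weights tend to zero.

Suppose that $\theta_1\in I_t$, that no other coordinate is in $I_t$, and that at most one other coordinate exceeds $\mu_1$. Then, for $i\ne1$, we have $A^*=i$ exactly when $\theta_i>\mu_1$. Consequently,

$$P_t\big(\{A^*=i\}\,\triangle\,\{\theta_i>\mu_1\}\big)=o(W_t)+O(t^{-3})\qquad(i\ne1).\tag{7}$$

*Proof of (a).* By (5) and (7), $1-\pi_t(1)=O(W_t+t^{-3})$. For each $\xi>0$, the conditional probabilities of the events $\{A_t\ne1,\ W_t<t^{-1-\xi}\}$ are therefore summable. By the conditional Borel–Cantelli lemma, only finitely many of these events occur.

*Proof of (c).* Let $m_t^+(i)=E_t[\theta_i\mid\theta_i>\mu_1]$. On $[\mu_1,1)$, the logarithmic derivative of the posterior density of $\theta_i$ is eventually at most $-c\,n_t(i)$. So $m_t^+(i)\to\mu_1$. By Bayes' rule, the two multipliers are $m_t^+(i)/m_t(i)$ and $(1-m_t^+(i))/(1-m_t(i))$.

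*Proof of (b).* By (a), the error in (7) is $o(W_t)$ along exploration rounds. Write

$$h_t(j)=\sum_i\phi\big(\alpha_t(i),\,E_t[\theta_j\mathbf 1\{A^*=i\}],\,m_t(j)\big),\qquad\phi(x,y,m)=x\,d(y/x,m).$$

The function $\phi$ is continuous on $\{0\le y\le x\}\times(0,1)$ and homogeneous of degree one in $(x,y)$. For $i\ne1$, its first two arguments are $O(W_t)$. By uniform continuity on compact sets, replacing $\{A^*=i\}$ by $\{\theta_i>\mu_1\}$ changes the $i$-th term by $o(W_t)$.

After this replacement, the term vanishes for $j\ne i$ by independence. For $j=i$ it equals $w_t(i)\,d(m_t^+(i),m_t(i))$. The term $i=1$ is $O(\epsilon_t^2)=o(W_t)$, because $|m_t(j|1)-m_t(j)|\le\epsilon_t$. Hence $h_t(j)=\bar k_jw_t(j)+o(W_t)$ for $j\in U$, and $h_t(j)=o(W_t)$ otherwise.

Eventually $\pi_t(1)>0$, so both 1 and $A_t$ are minimizers in Proposition 1(c). It follows that $\lambda_t>0$ and that $A_t$ maximizes, over $a\ne1$,

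$$\frac{\bar h_t(a)-\bar h_t(1)}{\Delta_t(a)-\Delta_t(1)}=Q_t(a)+o(W_t).$$

The self-loops give $\rho_t\ge cW_t$, and (b) follows. ∎

### A.5 Proof of Theorem 1

If $U$ is empty, Proposition 3(a) allows only finitely many exploration rounds, and (6) finishes the proof. So let $U$ be nonempty. There are then infinitely many exploration rounds, since $n_t(i)\to\infty$.

Number these rounds as *steps* $u=1,2,\dots$, and index all quantities by steps. The weights of $U$ change only at steps. Let $a_u$ be the action of step $u$, and let $\mathcal N_u=\mathcal N(a_u)\cap U$. Let $\mathcal G_u$ be the history up to and including the choice of $a_u$. Put

$$z_u(i)=w_u(i)/\rho_u,\qquad\sigma_u=\min_{v\le u}\rho_v.$$

Both $k_i$ and $\bar k_i$ lie in $[2\gamma_i^2,2\gamma_i^2/\delta]$. For an optimal $x$ in Definition 1, we obtain

$$W_u\le\sum_{a\ne1}x_a\sum_{i\in\mathcal N(a)\cap U}k_iw_u(i)\le\delta^{-1}\sum_{a\ne1}x_a\gamma_aQ_u(a)\le\delta^{-1}c^*\rho_u.\tag{8}$$

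**Lemma 4** (Cost of one scale). *For any fixed positive numbers $(y_i)_{i\in U}$, almost surely as $M\to\infty$,*

$$\sum_{u\le M}\sum_{i\in\mathcal N_u}\bar k_i\,y_i\,\mathbf 1\{z_u(i)\ge y_i\}\le8\delta^{-3}c^*\log(1/\sigma_M)+o(M).$$

*Proof.* Consider the nonnegative potential

$$\Phi_u=\sum_{i\in U}y_i\log\Big(1+\frac{w_u(i)}{y_i\sigma_u}\Big).$$

We pass from $\Phi_u$ to $\Phi_{u+1}$ in two stages.

First update the weights, keeping $\sigma_u$ fixed. Let $\zeta_i$ be the limiting multiplier in Proposition 3(c), and let $x_i=w_u(i)/(w_u(i)+y_i\sigma_u)$. The potential is Lipschitz in the logarithms of the weights, so it changes by

$$\sum_{i\in\mathcal N_u}y_i\log\big(1+x_i(\zeta_i-1)\big)+o(1).$$

Given $\mathcal G_u$, the variable $\zeta_i\in[\delta,1/\delta]$ has mean 1 and variance $\gamma_i^2/(\mu_i(1-\mu_i))\ge\bar k_i$. Taylor's theorem gives $\log(1+x)\le x-\delta^2x^2/2$ for $-1<x\le1/\delta-1$. Moreover, $z_u(i)\ge y_i$ implies $x_i\ge1/2$. So the displayed sum has conditional mean at most

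$$-\frac{\delta^2}8\sum_{i\in\mathcal N_u}\bar k_iy_i\mathbf 1\{z_u(i)\ge y_i\}.$$

It is bounded uniformly in $u$. By the martingale strong law, its deviations from its conditional means total $o(M)$.

Second, replace $\sigma_u$ by $\sigma_{u+1}$. If they differ, then $\sigma_{u+1}=\rho_{u+1}$. By (8), the potential increases by at most

$$W_{u+1}\Big(\frac1{\sigma_{u+1}}-\frac1{\sigma_u}\Big)\le\frac{c^*}\delta\Big(1-\frac{\sigma_{u+1}}{\sigma_u}\Big)\le\frac{c^*}\delta\log\frac{\sigma_u}{\sigma_{u+1}}.$$

Sum the first stage over $u\le M$ and the second over $u<M$, and use that the potential stays nonnegative. ∎

**Lemma 5** (Few observed weights are near the top). *Let $V_j(M)$ count the pairs $(u,i)$ with $u\le M$, $i\in\mathcal N_u$ and $w_u(i)\ge e^{-j}\max_{i'\in U}w_u(i')$. For each integer $j\ge1$, almost surely,*

$$\limsup_{M\to\infty}V_j(M)/M\le C_\delta\,j^2\gamma^{-2}\log(3K).$$

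*Proof.* Let $J=\lceil(j+2)/(2\gamma)\rceil\le3j/\gamma$ and $\nu=\delta/(4J^2)$.

*Step 1: one walk under a fixed barrier.* Fix a set of times $n<M$ and an integer barrier $b_n$ at each of them. Let $\mathcal B_i$ be the event that $S_i(n)\le b_n$ at all these times. Let $X_i$ count those at which $S_i(n)$ lies in the strip $(b_n-J,b_n]$. We claim that

$$\mathbb E\big[e^{\nu X_i}\mathbf 1_{\mathcal B_i}\big]\le\sqrt{M+1}.\tag{9}$$

The transition operator $Pf(s)=\mu_if(s-1)+(1-\mu_i)f(s)$ on $\ell^2(\mathbb Z)$ satisfies

$$\|Pf\|_2^2=\|f\|_2^2-\mu_i(1-\mu_i)\sum_s(f(s)-f(s-1))^2.$$

Suppose that $f$ vanishes above $b_n$. By Cauchy–Schwarz, the sum of $f^2$ over the strip is at most $J^2\sum_s(f(s)-f(s-1))^2$. Since $\mu_i(1-\mu_i)\ge\delta/2$,

$$\|Pf\|_2^2\le\|f\|_2^2-2\nu\sum_{s\in\text{strip}}f(s)^2.$$

Let $D_n$ multiply a function by $0$ above the barrier, by $e^\nu$ in the strip, and by $1$ below it. As $e^{2\nu}(1-2\nu)\le1$, the operator $PD_n$ is a contraction of $\ell^2$, and so is $P$.

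The expectation in (9) is the $\ell^1$ norm of the function obtained by applying $M$ such operators to the unit mass at 0. This function has $\ell^2$ norm at most 1 and at most $M+1$ nonzero entries. This proves (9).

*Step 2: the largest weight defines a barrier.* Let $\omega(n,s)$ be the right side of (1) at $x=\mu_1$. It increases in $s$. The ratio of term $l+1$ to term $l$ is

$$\frac{(n+1-l)\,\mu_1}{(l+1)(1-\mu_1)}.$$

This is at least $e^{2\gamma}$ whenever $(l+1)/(n+2)\le\mu_1-\gamma/2$, because $\log\frac x{1-x}$ has derivative at least 4. Since $S_i(n)/n\to\mu_i\le\mu_1-\gamma$, at all late steps every $i\in U$, with current count $n$, satisfies

$$\omega(n,S_i(n)+J)\ge e^{j+2}\,\omega(n,S_i(n)).\tag{10}$$

Put $\beta_u=\lceil\log\max_{i\in U}w_u(i)\rceil$ and $B=\lceil\log(2/\delta)\rceil+1$. By Proposition 3(c), eventually $|\beta_{u+1}-\beta_u|\le B$. Let $u_0$ be a finite random index from which both this and (10) hold.

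For $u\ge u_0$ and $i\in\mathcal N_u$ with current count $n$, define the barrier of $S_i$ at time $n$ as the largest $s\le n$ with $\omega(n,s)\le e^{\beta_u}$, or $-1$ if there is none. The walk does not exceed this barrier. By (10), it lies in the strip whenever $(u,i)$ is counted by $V_j$.

*Step 3: a union bound over all barriers.* Actions in $U$ are observed only at steps. So the barriers up to step $M$, and the times at which they apply, are determined by the list

$$\big(u_0,\ (a_u)_{u\le M},\ (\beta_u)_{u_0\le u\le M}\big).$$

For large $M$, the realized list has $u_0\le M$ and $|\beta_{u_0}|\le M$. There are at most $M(2M+1)(K(2B+1))^M$ such lists.

For each fixed list, the barriers are deterministic and the walks are independent. By (9) and Markov's inequality,

$$\mathbb P\Big(\bigcap_{i\in U}\mathcal B_i,\ \sum_{i\in U}X_i\ge x\Big)\le(M+1)^{K/2}e^{-\nu x}.$$

Take $x=\nu^{-1}M\log(eK(2B+1))$. The union over all lists has probability at most $e^{-M}$ times a polynomial in $M$. By Borel–Cantelli, $V_j(M)\le Ku_0+x$ for all large $M$. ∎

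*Completing the proof.* Let $R_M=\sum_{u\le M}\gamma_{a_u}\ge\gamma M$. Proposition 3(b) gives

$$\tfrac12R_M\le\sum_{u\le M}\sum_{i\in\mathcal N_u}\bar k_iz_u(i)+O(1).\tag{11}$$

For $i\in U$, put $\bar z_i=\min\{\gamma_a:i\in\mathcal N(a)\}/\bar k_i$. Since every score is at most $\rho_u$, we have $z_u(i)\le\bar z_i$. Also $\delta\gamma/2\le\bar z_i\le1/(2\gamma)$, where the upper bound uses the self-loop.

Say that a pair $(u,i)$ has scale $j\ge1$ if $e^{-j}<z_u(i)/\bar z_i\le e^{1-j}$. Let $\Sigma_j$ be the contribution of scale $j$ to the double sum in (11). We bound these contributions in three ways.

1. Lemma 4 with $y_i=e^{-j}\bar z_i$ gives $\Sigma_j\le8e\,\delta^{-3}c^*\log(1/\sigma_M)+o(M)$.

2. Let $j_1=\lceil\log(8K)\rceil$. For $i\in\mathcal N_u$ we have $\bar k_i\bar z_i\le\gamma_{a_u}$. Hence $\sum_{j>j_1}\Sigma_j\le R_M/8$.

3. Let $j'=\lceil\log(1/(\delta\gamma^2))\rceil$. A pair of scale $j$ contributes at most $e^{1-j}$ and is counted by $V_{j+j'}$. Also $(j+j')^2\le C_\delta j^2/\gamma$. By Lemma 5, for any fixed $j_0\ge1$ and all large $M$,
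$$\sum_{j_0<j\le j_1}\Sigma_j\le C_\delta\,\gamma^{-3}\log(3K)\,e^{-j_0/2}M.$$
With $j_0=\lceil2\log(8C_\delta\gamma^{-4}\log(3K))\rceil$, this is at most $\gamma M/8\le R_M/8$.

Apply the first bound to the scales $j\le\min\{j_0,j_1\}$. Then (11) becomes

$$\tfrac14R_M\le8e\,\delta^{-3}\min\{j_0,j_1\}\,c^*\log(1/\sigma_M)+o(R_M).$$

Proposition 3(a) and (8) give $\log(1/\sigma_{M(T)})\le(1+o(1))\log T$. Since $R(T)=R_{M(T)}$, the almost sure bound follows. The bound in expectation follows from (6). ∎

### A.6 Proof of Theorem 2

In this subsection all constants are absolute, and $K$ is sufficiently large. Set

$$s=\lfloor\sqrt{\log K}\rfloor,\qquad L=\big\lfloor\tfrac1{20}\log_4s\big\rfloor,\qquad N=\lfloor sL/400\rfloor,\qquad\tau=s^{-10}.$$

Then $N/s=\Theta(\log\log K)$ and $\binom Ns\le s^{2s}=o(K)$.

**The instance.** The undirected graph has the following vertices.

- The optimal action has mean $3/4$.
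- There are $N$ *targets*, with means near $1/4$.
- One *hub*, with mean near $1/4$, is adjacent to all targets.
- For each set of $s$ targets, one *collector*, with mean near $1/2$, is adjacent to those targets.
- Additional actions with means near $1/4$ bring the total to $K$.

The optimal action is adjacent to every action except the targets, and there are no other edges. So $U$ is the set of targets. The means are distinct and within $\xi\le\tau$ of the stated values, where $\xi$ is sufficiently small in terms of $s$.

Up to a common factor and a relative error $O(\xi)$, the hub has score $2W_u$. A collector has four times the weight of its targets, a target has twice its own weight, and the additional actions have score zero.

Use the steps and the filtration of A.5. Call step $u$ *regular* if all of the following hold.

- The two multipliers of each target are within a factor $1\pm\tau$ of $3$ and $1/3$.
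- The action is the hub or a collector.
- If it is the hub, the $s$ heaviest targets have total weight at most $\frac35W_u$.
- If it is a collector, no unobserved target outweighs an observed target by more than $\tau W_u$.

Regularity is $\mathcal G_u$-measurable. By Proposition 3 and the form of the scores, almost surely all but finitely many steps are regular.

We show that a run of $L$ collector steps is very unlikely to be followed by a hub step, and that such runs start comparatively easily.

**Lemma 6.** *Let $\mathcal E_u$ be the event that steps $u,\dots,u+L$ are regular, the first $L$ of them play collectors, and the last plays the hub. Then $\mathbb P(\mathcal E_u\mid\mathcal G_u)\le e^{-s^{1/3}}$.*

*Proof.* Let $y_v$ be the $(s+1)$-th largest target weight at step $v$. We first derive some consequences of $\mathcal E_u$.

Within the window, each weight, and hence each order statistic, changes by a factor of at most $\Gamma=4^L\le s^{1/20}$. At the hub step, $\frac25W_{u+L}\le Ny_{u+L}$. So throughout the window, $W_v\le3N\Gamma^2y_v$, and hence $\tau W_v\le s^{-7}y_v$.

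At a collector step $v$, some unobserved target has weight at least $y_v$. Thus every observed target has weight at least $(1-s^{-7})y_v$.

Next, let $w$ be the largest unobserved weight at that step. At least $s+1$ targets have weight at least $w-\tau W_v$, so $w\le y_v+\tau W_v$. Only $s$ weights change, so $y_{v+1}\le w\le(1+s^{-7})y_v$.

It follows that every weight observed at a collector step of the window is at least $y_{u+L}/2$. Let $y$ be the power of two in $(y_{u+L}/16,\,y_{u+L}/8]$. Then:

(i) every target observed at these steps has weight at least $y$ at step $u+L$;

(ii) $W_{u+L}\le48Ny$ and $W_u\le48N\Gamma y$.

Given $\mathcal G_u$, there are only $O(L)$ possible values of $y$. Fix one. Call a target *light* if $w_u(i)\le s^{1/5}y$. Under (ii), at most $48N\Gamma s^{-1/5}\le s/2$ targets are not light. So the $L$ collector steps make between $sL/2$ and $sL$ observations of light targets.

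For a light target, put $x=w(i)/y$. While the steps of the window are regular, $x\le s^{1/4}$. Consider $f(x)=x-\log x>0$. An observation with multiplier $\zeta$ changes $f(x)$ by $x(\zeta-1)-\log\zeta$. This has absolute value at most $4s^{1/4}$, and its conditional mean is

$$\tfrac12\log3+O(\tau s^{1/4})\ge\tfrac12.$$

Reveal these observations one at a time, stopping at the first step that is not a regular collector step, or after $L$ steps. By Azuma's inequality, the sum of the centered changes is at least $-sL/8$, except with probability $e^{-c\sqrt s}$.

Outside this exceptional event, $\mathcal E_u$ with the value $y$ forces the sum of $f$ over the observed light targets to increase by at least $sL/4-sL/8=sL/8$. But $f(x)\le x$ for $x\ge1$. So by (i) and (ii), the final value of this positive sum is at most $48N<sL/8$, a contradiction. A union bound over $y$ proves the lemma. ∎

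**Lemma 7.** *Let $L'=\lceil10\log_2s\rceil$. Let $\mathcal E_u'$ be the event that, among the $L'+L$ steps starting at $u$, either some step is irregular or the last $L$ all play collectors. Then $\mathbb P(\mathcal E'_u\mid\mathcal G_u)\ge s^{-C}$.*

*Proof.* Condition on $\mathcal G_u$. Let $\tilde{\mathbb P}$ be the law under which, at each of these steps, the heaviest observed target (if any) is forced to return 1. Every target has mean at least $1/5$, so $\mathbb P\ge5^{-(L'+L)}\tilde{\mathbb P}$. It suffices to show that $\tilde{\mathbb P}(\mathcal E_u')\ge1/2$.

Let $X_v=W_v/\max_{i\in U}w_v(i)-1\le N$. Replace $X_v$ by 0 if an earlier step of the window was irregular.

At a regular step, the forced target has weight at least $(1-\tau N)$ times the maximum. Its new weight is at least $5/2$ times the old maximum. The other targets have total weight at most $(X_v+\tau N)$ times the old maximum, and the expectation of this total grows by a factor of at most $1+O(\tau)$. Therefore

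$$\tilde{\mathbb E}[X_{v+1}\mid\mathcal G_v]\le\tfrac12(X_v+\tau N).$$

So $\tilde{\mathbb E}X_v\le2^{-L'}N+\tau N\le2\tau N$ at each of the last $L$ steps. If $\mathcal E'_u$ fails, all steps are regular and one of the last $L$ plays the hub, which requires $X_v\ge2/3$. By Markov's inequality, this has probability at most $3\tau NL\le1/2$. ∎

**The hub is rarely played.** Let $H_M$ count the hub steps among the first $M$ steps. Let $Z_M$ count the indices $u\le M$ for which $\mathcal E_u$ occurs. Apply the martingale strong law along the residue classes modulo $L'+L$. Almost surely, Lemma 6 gives $Z_M\le e^{-s^{1/3}}M+o(M)$. Likewise, by Lemma 7, $\mathcal E_u'$ occurs for at least $s^{-C}H_M-o(M)$ hub steps $u\le M$.

For a late hub step $u$, the event $\mathcal E'_u$ implies that a maximal run of at least $L$ collector steps begins within the next $L'$ steps. At most $L'$ hub steps are associated in this way with one run. Each late run of this kind, except possibly the last, ends with an event counted by $Z$. Hence

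$$s^{-C}H_M\le L'(Z_{M+L'}+1)+o(M),$$

and so

$$\limsup_M\frac{H_M}M\le L's^Ce^{-s^{1/3}}<\frac1N.$$

**The regret.** The hub observes $N$ targets, and any other action observes at most $s$. So almost surely, $\sum_{i\in U}n_{T+1}(i)\le(s+1)M(T)$ for all large $T$. Applying (6) to the positive part of the difference gives

$$\sum_{i\in U}\mathbb E\,n_{T+1}(i)\le(s+1)\,\mathbb EM(T)+o(\log T).$$

The policy is consistent, and $R(T)\ge M(T)/5$. By Lemma 1,

$$\liminf_T\frac{\mathbb ER(T)}{\log T}\ge\frac N{5(s+1)\max_{i\in U}k_i}.$$

Using only the hub in Definition 1 gives $c^*\le1/\min_{i\in U}k_i$. The $k_i$ of the targets agree within a factor 2. So the ratio is at least $N/(10(s+1))=\Omega(\log\log K)$. ∎

### A.7 Proof of Proposition 4

Let action $K$ be the center. Take $\mu_1=3/4$, and let the other means be distinct and close to $1/4$.

The center is observed in every round. If $n_t(1)\ge t/2$ and actions 1 and $K$ are accurate, Fact 2 gives $\alpha_t(K)\le Ce^{-ct}$. By (2) and (4), the probabilities that these conditions fail are summable. So TS-N plays the center finitely often in expectation.

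A suboptimal leaf is observed only when it or the center is played. By Lemma 1,

$$\liminf_T\frac{\mathbb ER(T)}{\log T}\ge\sum_{i=2}^{K-1}\frac{\gamma_i}{k_i}.$$

Using only the center gives $c^*\le\gamma_K/\min_{i\ne1}k_i$. The claim follows when the suboptimal means are close enough to each other. ∎

### A.8 Proof of Theorem 3

Action $i\ne1$ receives at most $\sum_{t\le T}r_t$ side observations in expectation. By Lemma 1, a consistent policy therefore plays it at least $((1/k_i-\kappa)^+-o(1))\log T$ times in expectation. This proves the lower bound.

For the upper bound, consider a late round $t$ in which an IDS policy plays $i$. Since $\mathcal N(i)=\{i\}$, Proposition 3 gives $w_t(i)\ge cW_t\ge t^{-1-o(1)}$. The Chernoff bound applied to (1) gives $w_t(i)\le e^{-(k_i+o(1))n_t(i)}$. Hence

$$n_t(i)\le(1/k_i+o(1))\log t.$$

Given the history before round $t$, a side observation of $i$ occurs with probability $r_t(1-\pi_t(i))$. By (5), $\pi_t(i)\to0$. If $\kappa>0$, Lévy's extension of the Borel–Cantelli lemma shows that the number of side observations of $i$ before round $t$, divided by $\log t$, tends to $\kappa$ almost surely. If $\kappa=0$, we use only that this number is nonnegative.

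Subtract the side observations from $n_t(i)$ at the last play of $i$ up to time $T$. Almost surely, $i$ is played at most $((1/k_i-\kappa)^++o(1))\log T$ times. Multiply by $\gamma_i$, sum over $i$, and apply (6). ∎
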